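\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dc}{\mathcal{K}_{\mathrm{DC}}}
\newcommand{\REG}{\mathrm{REG}}
\newcommand{\Regret}{\mathrm{Regret}}

\title{A Simpler Regret Analysis of Feel-Good Thompson Sampling\\ with Approximate Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feel-Good Thompson Sampling (FGTS) has worst-case regret guarantees in reinforcement learning with general function classes. \citet{ishfaq2024} bounded its regret when the posterior is sampled only approximately. Their proof rests on the long entropy-based analysis of exact sampling by \citet{dann2021}. We give a self-contained proof of the whole bound in under two pages. Jensen's inequality removes the feel-good term and leaves two estimates for ordinary backward least-squares sampling, both of which follow from one exponential moment bound. A coupling then accounts for the sampler. The resulting bound is also stronger: the price of the sampling error in an episode no longer grows with the index of the episode.
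\end{abstract}

\section{Introduction}

Thompson sampling \citep{thompson1933} explores by acting greedily on a random draw from a posterior. Its worst-case regret can be large when the prior is pessimistic. FGTS \citep{zhang2022} corrects this by tilting the posterior toward functions that promise a high value. \citet{dann2021} proved a regret bound for such a method in episodic reinforcement learning (RL), assuming exact draws. The main theorem of \citet[Section 4.1]{ishfaq2024} extends the bound to approximate draws, with an additional term that depends on their total variation error.

The proof of that theorem imports its central estimate from \citet{dann2021}. There, a slightly more general statement takes about eight pages of supplementary material. The posterior is characterized as the minimizer of an entropy-regularized objective, and this objective is bounded from above and from below. We show that it is enough to work with the density of the posterior.

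\subsection{Key Contributions}

\begin{itemize}
\item We prove the theorem from first principles (Theorem~\ref{thm:main}). The only outside facts used are Jensen's inequality, the Cauchy--Schwarz inequality and Hoeffding's lemma. The proof needs no variational characterization, no relative entropy and no marginals of the posterior.

\item No constant is lost. The coefficient of the sampling error in episode $k$ drops from $\frac{\eta}{4\lambda}b^2H(k-1)+b$ to $b$. We also cover $\lambda<\eta/4$, which the original statement allows but its proof does not treat.

\item Two formulas in the original must be read as they are used in its proof: the target posterior and one argument of $\kappa$. We state these readings (Remarks~\ref{rem:target} and~\ref{rem:compare}) and show in Appendix~\ref{app:readings} that the literal alternatives make the theorem false.
\end{itemize}

\subsection{Additional Related Work}

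The closest analysis is that of \citet{dann2021}, whose method was carried to Markov games by \citet{xiong2022} and to broader decision problems by \citet{zhong2022}. From it we take the excess loss, the idea of bounding its exponential moment, and the use of prior mass to control normalizing constants. Our Cauchy--Schwarz step plays the role of their splitting of entropy over adjacent pairs of stages, and is the simplest case of the inequality of \citet{finner1992}. The regret decomposition is due to \citet{jiang2017}. We prove each of these ingredients in the form needed.

Bounding the numerator and denominator of a posterior separately is classical \citep{schwartz1965,ghosal2000}. For contextual bandits with exact sampling, \citet{li2026} observed that the feel-good factor cancels inside an exponential moment, and derived high-probability bounds from this. Our first step uses the same cancellation. They leave RL to future work. In RL each stage has its own normalizer, which depends on the function drawn for the next stage. Approximate Thompson sampling in bandits was studied by \citet{phan2019} and \citet{mazumdar2020}. The coupling we use is the standard maximal coupling.

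\section{Preliminary}

Let $(\cS,\cA,H,\mathbb P,r)$ be an episodic Markov decision process (MDP) with horizon $H$, transition kernels $\mathbb P_h$ and deterministic rewards $r_h(x,a)\in[0,1]$. We write $V_h^\pi$ for the value of a policy $\pi$, and $V_h^*,Q_h^*$ for the optimal value functions. For a function $f$ on $\cS\times\cA$, put
\[
[\cT_h^*f](x,a)=r_h(x,a)+\E_{x'\sim\mathbb P_h(\cdot|x,a)}\max_{a'}f(x',a').
\]
Thus $Q_h^*=\cT_h^*Q_{h+1}^*$ and $\|\cT_h^*f-\cT_h^*g\|_\infty\le\|f-g\|_\infty$.

In episode $k\in[K]$, an adversary who has seen the past chooses $x_1^k$ from a set $\cS_1\subseteq\cS$ of admissible initial states. The agent then chooses a policy $\pi^k$ and observes its trajectory $(x_h^k,a_h^k)_h$. The regret is
\[
\Regret(K)=\sum_{k=1}^K\REG_k,\qquad \REG_k=V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k).
\]

\subsection{Notations}

For $Q=(Q_1,\dots,Q_H)$ we set $Q_{H+1}=0$ and $V_h^Q(x)=\max_aQ_h(x,a)$. The Bellman residual is $\cE_h(Q;x,a)=Q_h(x,a)-[\cT_h^*Q_{h+1}](x,a)$. The symbol $\E_{Q,x}$ averages over a trajectory $(x_h,a_h)_h$ that starts at $x$ and is greedy for $Q$. As usual, maxima are attained, ties are broken by a fixed rule, and all maps are measurable. Total variation is $TV(p,q)=\sup_U|p(U)-q(U)|$. Hoeffding's lemma \citep{hoeffding1963} states that $\E e^{t\xi}\le e^{t^2b^2/8}$ for all real $t$ if $\xi$ has mean zero and takes values in an interval of length $b$.

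\section{Algorithm Design}

We recall the target distribution and the way it is sampled. Neither is new.

\subsection{Feel-Good Thompson Sampling}

The agent has a class $\cQ=\cQ_1\times\dots\times\cQ_H$, a product prior $p_0=p_0^1\otimes\dots\otimes p_0^H$ on it, and parameters $\eta,\lambda>0$. We put $\cQ_{H+1}=\{0\}$. In episode $k$, the loss of $g\in\cQ_h$ against $f\in\cQ_{h+1}$ is
\[
L_h^k(g,f)=\eta\sum_{s<k}\Big[g(x_h^s,a_h^s)-r_h(x_h^s,a_h^s)-\max_af(x_{h+1}^s,a)\Big]^2 .
\]
Drawing $Q_H,Q_{H-1},\dots,Q_1$ in turn from their least-squares posteriors gives the probability measure
\begin{equation}\label{eq:nu}
\nu_k(dQ)=\prod_{h=1}^H\frac{e^{-L_h^k(Q_h,Q_{h+1})}\,p_0^h(dQ_h)}{\int e^{-L_h^k(g,Q_{h+1})}\,p_0^h(dg)} .
\end{equation}
The FGTS posterior is its tilt by the value promised at the initial state:
\begin{equation}\label{eq:q}
q_k(dQ)\propto\exp\big(\lambda V_1^Q(x_1^k)\big)\,\nu_k(dQ).
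\end{equation}

\begin{remark}\label{rem:target}
Formula~\eqref{eq:q} is the posterior of \citet{dann2021}. \citet{ishfaq2024} identify their target with that posterior, and their proof applies the result of \citet{dann2021} to it. Their joint formula does not display the denominators in~\eqref{eq:nu}, however, and their stagewise description tilts only the last draw $Q_1$. If either is taken literally, exact sampling can incur linear regret (Appendix~\ref{app:readings}). The theorem is therefore a statement about~\eqref{eq:q}.
\end{remark}

\subsection{Approximate Samplers}

Let the history $\cH_k$ consist of the functions and trajectories of episodes $1,\dots,k-1$, together with $x_1^k$. A sampler returns a function $Q^k$ whose law given $\cH_k$ is $q_k'$, and $\pi^k$ is greedy for $Q^k$. The sampling error is
\[
\delta_k=TV(q_k,q_k').
\]
We assume nothing else about the sampler, not even that $Q^k\in\cQ$. In particular, we cover the LSVI-ASE algorithm of \citet{ishfaq2024}, with either of its Langevin samplers and with its truncation step.

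\section{Theoretical Analysis}

This section states the bound and compares it with the original. The proof is in Appendix~\ref{app:proof}.

\subsection{Regret Bound for General Function Classes}

We work under the hypotheses of \citet{ishfaq2024}.

\begin{assumption}[Realizability]\label{as:real}
The class $\cQ$ contains $Q^*$.
\end{assumption}

\begin{assumption}[Boundedness]
For some $b\ge1$, all functions in $\cQ_1,\dots,\cQ_H$ take values in $[0,b-1]$.
\end{assumption}

\begin{assumption}[Completeness]\label{as:comp}
$\cT_h^*\cQ_{h+1}\subseteq\cQ_h$ for each $h\in[H]$.
\end{assumption}

The bound involves two complexity measures that go back to \citet{dann2021}.

\begin{definition}[Decoupling Coefficient]\label{def:dc}
$\dc$ is the least number such that, for all $\mu\in(0,1]$ and all sequences $(f^k,z^k)_{k\le K}$ in $\cQ\times\cS_1$,
\[
\sum_{k=1}^K\sum_{h=1}^H\E_{f^k,z^k}\big[\cE_h(f^k;x_h,a_h)\big]
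\le\mu\sum_{k=1}^K\sum_{h=1}^H\sum_{s<k}\E_{f^s,z^s}\big[\cE_h(f^k;x_h,a_h)^2\big]+\frac{\dc}{4\mu}.
\]
\end{definition}

We have written out the initial state of each episode, which the original denotes by $x_1$ throughout. Moving the square outside the expectation can only increase $\dc$, so our bound holds for that convention too. Taking $f^k=Q^*$ for all $k$ shows that $\dc\ge0$.

\begin{definition}[Prior Complexity]
With $\cQ_h(\epsilon,f)=\{g\in\cQ_h:\|g-\cT_h^*f\|_\infty\le\epsilon\}$, let
\[
\kappa(\epsilon)=\sup_{Q\in\cQ}\sum_{h=1}^H-\ln p_0^h\big(\cQ_h(\epsilon,Q_{h+1})\big).
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:real}--\ref{as:comp} hold, and let $0<\eta\le1/(2b^2)$ and $\lambda>0$. For every sampler,
\begin{equation}\label{eq:main}
\E[\Regret(K)]\le\frac\lambda\eta\dc+\frac{2K}\lambda\kappa(b/K^2)+\frac{3H}\lambda+\frac bK+b\sum_{k=1}^K\E\delta_k .
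\end{equation}
In particular, if $\eta=1/(4b^2)$, $\lambda=\sqrt{K\kappa(b/K^2)/(b^2\dc)}$ and $\lambda b^2\ge1$, then
\begin{equation}\label{eq:tuned}
\E[\Regret(K)]\le6b\sqrt{\dc\,\kappa(b/K^2)K}+3b^2H+\frac bK+b\sum_{k=1}^K\E\delta_k .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:compare}
For $\eta\le2/(5b^2)$, \citet{ishfaq2024} state the bound
\[
\frac\lambda\eta\dc+\frac{2K}\lambda\kappa(b/K^2)+\frac{6H}\lambda+\frac bK+\sum_{k=1}^K\Big(\frac{\eta}{4\lambda}b^2H(k-1)+b\Big)\delta_k .
\]
Since $\delta_k$ depends on the history, it must stand here for its expectation or for an almost sure upper bound. In both cases~\eqref{eq:main} implies this bound term by term. Their tuned bound assumes $b\ge16$ and has the sampling term $\frac{b^2}{16}\sum_kk\delta_k$. It follows from~\eqref{eq:tuned}, because then $b\le b^2k/16$. That bound is printed with $\kappa(b^2/K)$, a misprint for the $\kappa(b/K^2)$ derived in their proof (see Appendix~\ref{app:readings}).
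\end{remark}

\begin{remark}
The earlier argument bounds an entropy-regularized objective of the tilted posterior $q_k$. Its lower bound passes to the marginals of $q_k$, distributes the entropy among them, and changes measure stage by stage. We remove the tilt first. What remains is $\nu_k$, whose density is an explicit product, and we need only two facts about it: it gives little weight to functions with large past Bellman residuals, and it keeps weight near $Q^*$. Each fact takes a few lines (Lemma~\ref{lem:nu}).
\end{remark}

\begin{remark}
Suppressing all parameters except $K$, errors $\delta_k=O(k^{-1/2})$ add $O(\sqrt K)$ to~\eqref{eq:tuned}. With $\lambda$ of order $\sqrt K$, the original bound allows the same errors to add order $K$. Like the original theorem, ours does not assert that any particular sampler makes $\delta_k$ small.
\end{remark}

\section{Conclusion}

The regret bound for approximate FGTS follows from one exponential moment bound, a direct estimate of the untilted posterior, and a coupling. An episode in which the sampler departs from the posterior costs at most $b$, and the data collected in it do no harm to the bound for later episodes. The sampler enters only through its distance from~\eqref{eq:q}. Identifying the classes for which this distance can be made small efficiently is a separate question, which we do not address.

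\appendix

\section{Regret Analysis}\label{app:proof}

Put $\epsilon=b/K^2$ and $\kappa=\kappa(\epsilon)$. We may assume that $\kappa$ is finite. For $Q\in\cQ$, define the past squared residuals and the overestimate of the initial value:
\[
B_h^k(Q)=\sum_{s<k}\E_{Q^s,x_1^s}\big[\cE_h(Q;x_h,a_h)^2\big],\qquad
B^k=\sum_{h=1}^HB_h^k,\qquad
G^k(Q)=V_1^Q(x_1^k)-V_1^*(x_1^k).
\]
Let $A=\{Q\in\cQ:\|Q_h-Q_h^*\|_\infty\le\epsilon\text{ for all }h\}$. This is the set $\prod_h\cQ_h(\epsilon,Q_{h+1}^*)$, so
\begin{equation}\label{eq:A}
p_0(A)\ge e^{-\kappa},\qquad\text{and on $A$:}\quad |G^k|\le\epsilon,\quad|\cE_h|\le2\epsilon .
\end{equation}

\subsection{Proof of Main Results}

We use the following two estimates, which are proved in Appendix~\ref{app:lemma}. Neither involves $\lambda$ or the accuracy of the sampler.

\begin{lemma}\label{lem:nu}
If $0<\eta\le1/(2b^2)$, then for every $k\in[K]$,
\[
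\text{\rm(a)}\quad\E\ln\int e^{\eta B^k/4}\,d\nu_k\le\kappa+\frac HK,
\qquad\qquad
\text{\rm(b)}\quad\E\big[-\ln\nu_k(A)\big]\le\kappa+\frac{2H}K .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu=\eta/(4\lambda)$ and $\Phi^k=\mu B^k-G^k$. Along a trajectory greedy for $Q$, the residual $\cE_h(Q;x_h,a_h)$ has the same mean as $V_h^Q(x_h)-r_h(x_h,a_h)-V_{h+1}^Q(x_{h+1})$. Summing over $h$ gives, whenever $Q^k\in\cQ$,
\begin{equation}\label{eq:decomp}
\REG_k=\sum_{h=1}^H\E_{Q^k,x_1^k}\big[\cE_h(Q^k;x_h,a_h)\big]-G^k(Q^k).
\end{equation}

\emph{Step 1: removing the tilt.}
By~\eqref{eq:q}, $dq_k\propto e^{\lambda G^k}d\nu_k$. Jensen's inequality and~\eqref{eq:A} give
\begin{align*}
\lambda\int\Phi^k\,dq_k\le\ln\int e^{\lambda\Phi^k}dq_k
&=\ln\int e^{\eta B^k/4}d\nu_k-\ln\int e^{\lambda G^k}d\nu_k\\
&\le\ln\int e^{\eta B^k/4}d\nu_k-\ln\nu_k(A)+\lambda\epsilon .
\end{align*}
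Hence, by Lemma~\ref{lem:nu},
\begin{equation}\label{eq:Phi}
\E\int\Phi^k\,dq_k\le\frac{2\kappa}\lambda+\frac{3H}{\lambda K}+\epsilon .
\end{equation}

\emph{Step 2: coupling.}
Suppose that $\mu\le1$. The common part $m_k=q_k\wedge q_k'$ has mass $1-\delta_k$. Using extra randomness that does not affect the run, call episode $k$ \emph{matched} with probability $\frac{dm_k}{dq_k'}(Q^k)$, and in that case set $\widetilde Q^k=Q^k$. Otherwise draw $\widetilde Q^k$ from $(q_k-m_k)/\delta_k$. Given $\cH_k$, the function $\widetilde Q^k$ has law $q_k$, and the episode is unmatched with probability $\delta_k$.

List the pairs $(Q^k,x_1^k)$ of the matched episodes in order, and extend the list to length $K$ by appending copies of $(Q^*,x_1^1)$. Apply Definition~\ref{def:dc} to this list. The appended entries contribute zero to both sides, and the squared residuals of a matched $Q^k$ add up to at most $B^k(Q^k)$. With~\eqref{eq:decomp}, this yields
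\[
\sum_{k\text{ matched}}\REG_k\le\frac{\dc}{4\mu}+\sum_{k\text{ matched}}\Phi^k(\widetilde Q^k).
\]
In an unmatched episode, $\REG_k\le V_1^*(x_1^k)\le b-G^k(\widetilde Q^k)\le b+\Phi^k(\widetilde Q^k)$. Adding and taking expectations,
\[
\E[\Regret(K)]\le\frac\lambda\eta\dc+\sum_{k=1}^K\E\int\Phi^k\,dq_k+b\sum_{k=1}^K\E\delta_k .
\]
Now~\eqref{eq:Phi} gives~\eqref{eq:main}.

\emph{The remaining case $\mu>1$.}
Here $\lambda b\le1/8$, so $q_k(A^c)\le e^{\lambda b}\nu_k(A^c)\le-2\ln\nu_k(A)$. By Lemma~\ref{lem:nu}(b), $\Pr(Q^k\notin A)\le2\kappa+4H/K+\E\delta_k$. We always have $\REG_k\le b$. If $Q^k\in A$, then~\eqref{eq:A} and~\eqref{eq:decomp} give $\REG_k\le(2H+1)\epsilon$. Therefore
\[
\E[\Regret(K)]\le2bK\kappa+6bH+\frac bK+b\sum_{k=1}^K\E\delta_k ,
\]
which implies~\eqref{eq:main} because $b\le1/(8\lambda)$.

Finally,~\eqref{eq:tuned} follows from~\eqref{eq:main} by substituting $\eta$ and $\lambda$ and using $1/\lambda\le b^2$.
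\end{proof}

\subsection{Useful Lemmas}\label{app:lemma}

Fix $k\in[K]$ and omit it from the notation. Define the excess loss and its normalizer by
\[
\Delta_h(g,f)=L_h(g,f)-L_h(\cT_h^*f,f),\qquad Z_h(f)=\int e^{-\Delta_h(g,f)}\,p_0^h(dg).
\]
As functions of $Q$, the symbols $\Delta_h$ and $Z_h$ mean $\Delta_h(Q_h,Q_{h+1})$ and $Z_h(Q_{h+1})$. The subtracted loss cancels in each factor of~\eqref{eq:nu}, so
\begin{equation}\label{eq:density}
\frac{d\nu}{dp_0}=\prod_{h=1}^H\frac{e^{-\Delta_h}}{Z_h}.
\end{equation}

\begin{lemma}[Excess Loss]\label{lem:moment}
Let $0<\eta\le1/(2b^2)$ and $F_h=\exp(\eta B_h/4-\Delta_h)$. For each fixed $Q\in\cQ$ and $h\in[H]$,
\[
\Delta_h\le\frac{\|\cE_h(Q;\cdot,\cdot)\|_\infty}{K\epsilon}\qquad\text{and}\qquad\E\big[F_h(Q)^2\big]\le1 .
\]
\end{lemma}

\begin{proof}
Write $u_s=\cE_h(Q;x_h^s,a_h^s)$ and $\xi_s=r_h(x_h^s,a_h^s)+V_{h+1}^Q(x_{h+1}^s)-[\cT_h^*Q_{h+1}](x_h^s,a_h^s)$. Then
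\[
\Delta_h=\eta\sum_{s<k}\ell_s,\qquad\ell_s=(u_s-\xi_s)^2-\xi_s^2=u_s(u_s-2\xi_s).
\]
Each of $u_s$, $\xi_s$ and $u_s-\xi_s$ is a difference of two numbers in $[0,b]$. Thus $|\ell_s|\le2b|u_s|$, and the first claim follows from $2\eta bK\le1/(K\epsilon)$.

Given everything up to $(x_h^s,a_h^s)$, the noise $\xi_s$ has mean zero and lies in an interval of length $b$. By Hoeffding's lemma, the conditional mean of $e^{-2\eta\ell_s}$ is at most
\[
e^{-2\eta u_s^2+2\eta^2b^2u_s^2}\le e^{-\eta u_s^2}\le1-\tfrac\eta2u_s^2 ,
\]
where we used $e^{-t}\le1-t/2$ on $[0,1]$. Averaging over $(x_h^s,a_h^s)$ and using $1-t\le e^{-t}$,
\[
\E\big[e^{-2\eta\ell_s}\mid\cH_s,Q^s\big]\le\exp\Big(-\tfrac\eta2\,\E_{Q^s,x_1^s}\big[\cE_h(Q;x_h,a_h)^2\big]\Big).
\]
So $F_h(Q)^2$ is a product over $s<k$ of factors with conditional mean at most one. The tower property gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nu}]
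(a) By Lemma~\ref{lem:moment}, $\Delta_h(g,f)\le1/K$ for $g\in\cQ_h(\epsilon,f)$. Restricting the integral $Z_h(f)$ to this set shows that $\prod_hZ_h\ge e^{-\kappa-H/K}$ for every $Q\in\cQ$. By~\eqref{eq:density},
\[
\int e^{\eta B/4}\,d\nu\le e^{\kappa+H/K}\int\prod_{h=1}^HF_h\,dp_0 .
\]
For fixed data, $F_h$ depends only on $(Q_h,Q_{h+1})$. Under $p_0$, the factors with odd $h$ are therefore independent, and so are those with even $h$. Cauchy--Schwarz gives
\[
\int\prod_{h=1}^HF_h\,dp_0\le\Big(\int\prod_{h\text{ odd}}F_h^2\,dp_0\Big)^{1/2}\Big(\int\prod_{h\text{ even}}F_h^2\,dp_0\Big)^{1/2}=\prod_{h=1}^H\Big(\int F_h^2\,dp_0\Big)^{1/2}.
\]
Take logarithms and expectations. By Jensen's inequality and Lemma~\ref{lem:moment}, $\E\ln\int F_h^2\,dp_0\le\ln\int\E[F_h^2]\,dp_0\le0$. This proves (a).

(b) Let $\rho=p_0(\cdot\mid A)$, which does not depend on the data. On $A$ we have $\Delta_h\le2/K$, by~\eqref{eq:A} and Lemma~\ref{lem:moment}. Jensen's inequality and~\eqref{eq:density} give
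\[
-\ln\nu(A)=-\ln p_0(A)-\ln\int\prod_{h=1}^H\frac{e^{-\Delta_h}}{Z_h}\,d\rho\le\kappa+\frac{2H}K+\sum_{h=1}^H\int\ln Z_h\,d\rho .
\]
For fixed arguments, $\E e^{-\Delta_h}\le\E F_h\le1$ by Lemma~\ref{lem:moment}. Hence $\E\ln Z_h(f)\le\ln\E Z_h(f)\le0$ for each fixed $f$. Taking expectations proves (b).
\end{proof}

\section{More Details on the Statement}\label{app:readings}

This appendix is not used in the proof. It justifies the readings in Remarks~\ref{rem:target} and~\ref{rem:compare}. In each example the initial state is fixed and the target under discussion is sampled exactly.

We first note that a finite class has $\dc\le(4b+2)H|\cQ|$. Suppose that $Q$ occurs $n\ge1$ times in a sequence, and let $c=|\E_{Q,x_1}[\cE_h(Q;x_h,a_h)]|\le b$. The pair $(Q,h)$ contributes at most $nc$ to the left side of Definition~\ref{def:dc}, and at least $\mu c^2\binom n2$ to the right side. For $\mu\le1$,
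\[
nc\le b+\frac{\mu c^2(n-1)^2}2+\frac1{2\mu}\le\mu c^2\binom n2+\frac{4b+2}{4\mu}.
\]
Summing over $(Q,h)$ proves the claim.

\subsection{The Target Posterior}

Take $H=b=2$, states $y,z$ and actions $1,2$. At stage 1 the reward is zero and the next state is uniform. At stage 2, $r_2(z,\cdot)=0$, $r_2(y,1)=0.9$ and $r_2(y,2)=1$. Let $g$ agree with $r_2$ except that $g(y,2)=0.8$. Let $\cQ_2=\{r_2,g\}$, and let $\cQ_1$ consist of the constants $0.5$ and $0.45$, with the uniform prior. Assumptions~\ref{as:real}--\ref{as:comp} hold, and an episode with $Q_2^k=g$ has regret $1/20$.

Set $\eta=1/10$ and $\lambda=\sqrt K$. For both priors below, $\kappa(b/K^2)\le\ln(4K)$, so the bound would be $O(\sqrt K\ln K)$.

\textbf{Tilting only the last draw.}
Suppose that $Q_2$ is drawn with probability proportional to $p_0^2(Q_2)e^{-L_2^k(Q_2,0)}$, and that the tilt affects only $Q_1$. Let $p_0^2(r_2)=1/(2K)$. As long as only $g$ has been drawn, the pair $(y,2)$ is unvisited and the law of $Q_2$ remains the prior. So $g$ is drawn in every episode with probability $(1-\frac1{2K})^K\ge\frac12$, and the expected regret is at least $K/40$.

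\textbf{Omitting the normalizers.}
Suppose that the denominators in~\eqref{eq:nu} are dropped before forming~\eqref{eq:q}, and let $p_0^2$ be uniform. Let $\hat p$ be the fraction of the first $n=k-1$ episodes that reach $y$ at stage 2. The total loss of $(0.45,g)$ is at most $\eta n(0.45^2+0.2^2)=0.2425\,\eta n$. For either $c\in\cQ_1$, the total loss of $(c,r_2)$ is at least $\eta n\hat p(1-\hat p)$. This is at least $0.2475\,\eta n$ on the event $|\hat p-\frac12|\le0.05$. On that event, $r_2$ is drawn with probability at most $2e^{\lambda-0.005\eta n}$. As $K\to\infty$, uniformly in $k>K/2$, this bound tends to zero and the probability of the event tends to one. The expected regret is at least $(1/40-o(1))K$.

\subsection{The Argument of $\kappa$}

Take $H=1$, one state, two actions, $b=16$ and $K>16$. Let $\cQ$ consist of $Q^*=(0,1)$, $(0,1-1/K)$ and $(2,1)$, with prior weights $\theta$, $(1-\theta)/2$ and $(1-\theta)/2$. Then $0<\dc\le198$ and $\kappa(b^2/K)\le\ln2$, so a tuned bound with $\kappa(b^2/K)$ would be $O(\sqrt K)$ uniformly in $\theta$. But $\kappa(b/K^2)=\ln(1/\theta)$, so the prescribed $\lambda$ tends to infinity as $\theta\to0$ with $K$ fixed. Every $q_k$ then concentrates on $(2,1)$, and the expected regret tends to $K$.

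\end{document}
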